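# Terminal atoms, rate and limit of the Frank–Wolfe algorithm in a slightly oversized ℓ₁ ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the Frank–Wolfe algorithm decomposes a sparse signal in an $\ell_1$ ball that is larger than necessary, the gradient vanishes at every solution, and the optimality conditions do not say which atoms the algorithm uses. We answer this question for a slightly oversized ball, with no coherence assumption. The normalized residual settles near a stationary point of the problem of *maximizing* the norm of a dual certificate, whereas the Lasso is governed by the certificate of minimal norm. This point determines the atoms picked forever and gives two-sided bounds on the exponential rate. For generic data we then prove an alternative. Either the sparse expansion is recovered exactly, or the algorithm ends up using a full basis of the space, at a rate limited by the ambient dimension.

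## I. Introduction

### A. The $m$-Exact-Sparse problem without incoherence

Let $\Phi=[\varphi_1\cdots\varphi_n]\in\mathbb R^{d\times n}$ be a dictionary of rank $d$ with unit-norm atoms. Let $y=\Phi x^*$, where $x^*$ has a support $\Lambda$ of size $m$, with $2\le m<d$. Cherfaoui, Emiya, Ralaivola and Anthoine [1] look for $x^*$ by running the Frank–Wolfe (FW) algorithm [2], from $x_0=0$ and with exact line search, on

$$\min_x\ \tfrac12\|y-\Phi x\|^2\quad\text{s.t.}\quad\|x\|_1\le\beta. \tag{1}$$

Here $\|\cdot\|$ is the Euclidean norm. We measure the excess radius by

$$\varepsilon=1-\|x^*\|_1/\beta>0.$$

For a redundant dictionary, (1) then has a continuum of solutions. It is nevertheless shown in [1] that, if the coherence $\mu$ satisfies $m<\frac12(\mu^{-1}+1)$, FW picks only atoms indexed by $\Lambda$ and converges to $x^*$. The squared residual eventually contracts by a factor $1-\theta$ per step, where $\theta=(1-\mu_1(m-1))\varepsilon^2/(16m)$ and $\mu_1$ is the Babel function.

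Without the coherence condition, FW may pick a wrong atom. We ask what happens afterwards. *Which atoms does FW keep picking, how fast does it converge, and is its limit still $x^*$?*

### B. Related work

The recovery argument of [1] follows those of Tropp [3] and of Gribonval and Vandergheynst [4] for matching pursuits. It keeps the residual in the span of the support, so it stops applying at the first wrong atom.

Exponential convergence of the residual does not need incoherence. The interior-solution analyses of Guélat and Marcotte [5] and Beck and Teboulle [6], applied to $\beta\operatorname{conv}\{\pm\varphi_i\}$, guarantee a rate in terms of the distance from $y$ to the boundary. See [7] for a recent account of FW rates. These guarantees are one-sided, and they identify neither the atoms nor the limit.

Identification results for FW methods [8], [9] separate the atoms by their correlations with the optimal residual, which is zero here. For $\beta$ slightly *below* $\|x^*\|_1$, the optimal residual is nonzero and points along the minimal-norm dual certificate. This certificate determines the support of the Lasso, as shown by Fuchs [10] and Duval and Peyré [11]. At the other extreme $\beta=\infty$, FW becomes Matching Pursuit, whose normalized residual can be chaotic [12]. We know of no description of the regime just above $\|x^*\|_1$.

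Our proofs borrow four ideas: the link between FW-type steps and the perceptron [13], Novikoff's potential [14], the ODE method [15], and the monotonicity of the Rayleigh quotient along gradient flows of homogeneous functionals [16].

### C. Main Results

Assume that $x^*$ is the unique expansion of $y$ of minimal $\ell_1$ norm. Its dual certificates form the polytope

$$Q=\{q\in\mathbb R^d:\ \|\Phi^tq\|_\infty\le1,\ \langle q,y\rangle=\|x^*\|_1\}.$$

Write $r_k=y-\Phi x_k$ for the residual.

**Featured Theorem 1.** *For small $\varepsilon$, the vector $r_k/\|\Phi^tr_k\|_\infty$ eventually stays close to a single Karush–Kuhn–Tucker (KKT) point $q$ of $\max_Q\|\cdot\|^2$. For a generic dictionary, the signed atoms picked infinitely often are exactly those with $\langle q,\pm\varphi_i\rangle=1$. Those outside the support have frequency of order $\varepsilon$.*

**Featured Theorem 2.** *The exponential decay rate of $\|r_k\|^2$ is bounded above and below by explicit multiples of $\varepsilon^2/\|q\|^2$.*

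The guarantee of [1] corresponds to the smallest norm on $Q$, and that of [5], [6] to the largest. Our last result links the rate to recovery.

**Featured Theorem 3.** *For generic data and small $\varepsilon$, FW converges to $x^*$ if and only if every wrong atom that it picks is picked infinitely often, with either sign. Otherwise it keeps picking exactly $d$ atoms, and $\|q\|^2\ge d/\|\Phi\|_{\rm op}^2$.*

### D. Organization of the Paper

Section II introduces stationary certificates and rescales the algorithm. Section III states the results precisely and proves the recovery criterion. Section IV works out two examples. The remaining proofs are in the appendices.

## II. Certificates and the FW Algorithm

Scaling $x^*$ and $\beta$ together only scales the iterates. We therefore take $\|x^*\|_1=1$ and $\beta=1/(1-\varepsilon)$.

### A. Dual certificates

Let $\mathcal A=\{\pm\varphi_i\}$ be the set of signed atoms and $S=\{\operatorname{sign}(x^*[i])\varphi_i:i\in\Lambda\}$ the signed support. Then $y=\sum_{a\in S}\xi_a a$, with $\xi_a>0$ and $\sum_a\xi_a=1$.

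**Assumption U.** The set $S$ is linearly independent, and there are $q^\circ\in\mathbb R^d$ and $\alpha>0$ such that $\langle q^\circ,a\rangle=1$ on $S$ and $\langle q^\circ,a\rangle\le1-\alpha$ on $\mathcal A\setminus S$.

This is equivalent to $x^*$ being the unique expansion of minimal $\ell_1$ norm [17]. Independence of $S$ gives $\|y\|<1$.

For $q\in Q$, the active set $T(q)=\{a\in\mathcal A:\langle q,a\rangle=1\}$ contains $S$. We call $q$ **stationary** if

$$q=\sum_{a\in T(q)}c_a\,a\qquad\text{with }c_a\ge0\text{ for all }a\notin S. \tag{2}$$

These are the KKT conditions for maximizing $\|q\|^2$ on $Q$. A stationary certificate is determined by its active set, so the set $\Sigma$ of stationary certificates is finite.

*Remark 1.* The minimal-norm certificate satisfies (2) with the opposite inequalities, $c_a\le0$ for $a\notin S$. The signs in (2) are those of the cone constraint in forward stagewise regression [18], imposed here only outside the support.

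For a linearly independent $T\subset\mathcal A$, let $q_T$ be the vector of $\operatorname{span}T$ with $\langle q_T,a\rangle=1$ on $T$. We call $\Phi$ **generic** if any $d$ of its atoms are independent and $\langle q_T,a\rangle\ne1$ for all such $T$ and all $a\in\mathcal A\setminus T$. Almost every dictionary is generic.

For generic $\Phi$, every $T(q)$ is independent. Otherwise it would properly contain a basis $T$, and $q=q_T$ would violate genericity. The inequalities in (2) are then strict, since $c_a=0$ would give $q=q_{T(q)\setminus\{a\}}$.

### B. Frank–Wolfe in an oversized ball

At iteration $k$, FW picks $a_k=\sigma_k\varphi_{i_k}\in\mathcal A$ maximizing $\langle r_k,a\rangle$, with ties broken arbitrarily. It sets

$$x_{k+1}=(1-\gamma_k)x_k+\gamma_k\beta\sigma_ke_{i_k},$$

where $\gamma_k\in[0,1]$ minimizes $\|r_{k+1}\|$. It stops if the residual vanishes.

Put $w_k=a_k-(1-\varepsilon)y$, so that $1-\|y\|\le\|w_k\|\le2$ and

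$$r_{k+1}=(1-\gamma_k)r_k-\gamma_k\beta w_k.$$

Since $\langle r_k,w_k\rangle\ge\varepsilon\|\Phi^tr_k\|_\infty>0$, the line search has the interior solution

$$\gamma_k=\frac{\langle r_k,r_k+\beta w_k\rangle}{\|r_k+\beta w_k\|^2}\in(0,1).$$

Using $\|r_k+\beta w_k\|\ge\beta\|w_k\|$, we obtain the estimates underlying [6]:

$$\gamma_k\le\frac{\|r_k\|}{\beta\|w_k\|},\qquad\|r_{k+1}\|^2\le\|r_k\|^2-\frac{\langle r_k,w_k\rangle^2}{\|w_k\|^2}.$$

Hence $r_k\to0$ geometrically, $\prod_k(1-\gamma_k)>0$, and $x_k$ converges to some $x_\infty$ with $\Phi x_\infty=y$.

We now remove the shrinking factors. Define

$$A_k=\prod_{i<k}(1-\gamma_i)^{-1},\qquad t_k=A_{k+1}-A_k,\qquad R_k=A_kr_k/\beta,$$

and

$$\lambda_k=\|\Phi^tR_k\|_\infty,\qquad q_k=R_k/\lambda_k,\qquad b_k=\langle R_k,a_k-y\rangle=\lambda_k-\langle R_k,y\rangle\ge0.$$

The iteration becomes

$$R_{k+1}=R_k-t_kw_k,\qquad t_k\|w_k\|^2=g_k+p_k, \tag{3}$$

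where $g_k=\langle R_k,w_k\rangle$ and $p_k=-\langle R_{k+1},w_k\rangle$. These satisfy

$$g_k=\varepsilon\lambda_k+(1-\varepsilon)b_k,\qquad0\le p_k\le\|r_k\|\,\|R_k\|. \tag{4}$$

For the bound on $p_k$, note that $r_{k+1}\perp r_k+\beta w_k$. This gives both $p_k=A_{k+1}\|r_{k+1}\|^2/\beta^2$ and $\|r_{k+1}\|^2=\langle r_{k+1},r_k\rangle\le(1-\gamma_k)\|r_k\|^2$.

Throughout, the positive constants $c,C$, those implicit in $O(\cdot)$ and $\asymp$, and the meaning of "small $\varepsilon$" depend only on $(\Phi,x^*)$. We write $o(1)$ for a quantity whose absolute value, in the upper limit $k\to\infty$, is bounded by a function of $\varepsilon$ that tends to $0$ with $\varepsilon$.

## III. Results: Terminal Atoms, Rate and Exact Recovery

### A. Terminal atoms

**Theorem 1.** *Under Assumption U and for small $\varepsilon$, every run of FW is infinite and has a certificate $q\in\Sigma$ with the following properties.*

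1. *$\|q_k-q\|=o(1)$.*
2. *For all large $k$, $a_k\in T(q)$. The picks outside $S$ have upper frequency at most $C\varepsilon$.*
3. *If $\Phi$ is generic, every atom of $T(q)$ is picked infinitely often. Each atom of $T(q)\setminus S$ has lower frequency at least $c\varepsilon$.*

The proof is in Appendix A. The residual stays close to the cone generated by $Q$, and the excess radius makes it drift slowly along this cone. After normalization, the drift increases the norm of the certificate unless that certificate is stationary.

*Remark 2.* If $T(q)=S$, then $q=q_S$. So if Fuchs's condition $\|\Phi^tq_S\|_\infty\le1$ fails for a generic dictionary, FW picks wrong atoms forever. By Remark 1, its terminal signed atoms then differ from the signed support of the Lasso.

### B. Rate of convergence

Let $\theta_-$ and $\theta_+$ be the lower and upper limits of $-\frac1k\log\|r_k\|^2$. For $j=1,2$, set

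$$D_j=\sum_{a\in S}\xi_a\|a-y\|^j.$$

Then $(1-\|y\|)^2\le D_1^2\le D_2=1-\|y\|^2$.

**Theorem 2.** *Under Assumption U, with $q$ as in Theorem 1,*

$$\frac{2+o(1)}{D_2}\,\frac{\varepsilon^2}{\|q\|^2}\ \le\ \theta_-\ \le\ \theta_+\ \le\ \frac{4+o(1)}{D_1^2}\,\frac{\varepsilon^2}{\|q\|^2}.$$

*If $m=2$, both $\theta_-$ and $\theta_+$ are given by the expression on the right.*

The proof is in Appendix B.

*Remark 3.* Under the coherence condition of [1], every $q_k$ lies in $\operatorname{span}S$. As $\Sigma$ is finite, $q=q_S$ for small $\varepsilon$, and

$$\frac m{1+\mu_1(m-1)}\le\|q\|^2\le\frac m{1-\mu_1(m-1)}.$$

When $\mu_1(m-1)$ and $\|y\|$ are small, the true exponent thus lies between about $2\varepsilon^2/m$ and $4\varepsilon^2/m$.

### C. Recovery condition

Let $I$ consist of $\Lambda$ and of all indices picked infinitely often. An index is **abandoned** if it is picked at least once and does not belong to $I$. "Almost every" refers to the surface measure for each atom and to Lebesgue measure for $x^*\in\mathbb R^\Lambda$, before normalization.

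The next theorem requires neither Assumption U nor a small $\varepsilon$.

**Theorem 3.** *For almost every $(\Phi,x^*)$ and all but countably many $\beta>\|x^*\|_1$, the following holds. If FW abandons an index $j$, then $x_\infty[j]\ne0$ and $|I|\ge d$.*

*Proof.* Take $k$ such that only indices of $I$ are picked from iteration $k$ on, and put $\pi=\prod_{i\ge k}(1-\gamma_i)>0$. The vector $x_\infty-\pi x_k$ is supported in $I$, and $\Phi x_\infty=y\in\operatorname{span}\Phi_I$. Therefore

$$x_\infty[j]=\pi x_k[j],\qquad\Phi x_k\in\operatorname{span}\Phi_I. \tag{5}$$

It suffices to exclude two events at this finite time: $x_k[j]=0$, and $\Phi x_k\in\operatorname{span}\Phi_J$ for some $J\supseteq\Lambda$ with $j\notin J$ and $|J|<d$.

Fix such $j$ and $J$, and a word $(\sigma_l,i_l)_{l<k}$ in which $j$ occurs. Apply the FW update along this word, using the formula for $\gamma_l$ from Section II-B. For fixed $(\Phi,y)$, the result is a rational function of $\beta$. It agrees with $x_k$ whenever FW follows the word. As $\beta\to\infty$, induction shows that it tends to the vector $z_k$ defined by

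$$z_0=0,\qquad z_{l+1}=z_l+\langle y-\Phi z_l,\varphi_{i_l}\rangle e_{i_l}.$$

Consequently, if

$$z_k[j]\cdot\det\operatorname{Gram}(\Phi_J,\Phi z_k)\ne0, \tag{6}$$

then either event occurs with this word for only finitely many $\beta$.

The left side of (6) is analytic on the connected manifold of pairs $(\Phi,x^*)$. It is nonzero almost everywhere as soon as it is nonzero at one point.

To find such a point, start with $y=e_2$, $\varphi_j=(e_1+e_2)/\sqrt2$, and all other atoms equal to $e_1$. From a residual $se_2$ with $s>0$, a step on $j$ adds $s/\sqrt2$ to the $j$-th coefficient. Immediate repetitions add nothing. The next step on another index produces the residual $se_2/2$. Steps on other indices leave multiples of $e_2$ unchanged. Hence $z_k[j]>0$.

Keep $y=e_2$ and perturb the atoms slightly, preserving $z_k[j]>0$, so that:

- $\varphi_j$ is the only atom outside $e_d^\perp$;
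- the atoms indexed by $J$ are independent;
- two atoms indexed by $\Lambda$ span the plane of $e_1,e_2$.

This is possible because $2\le|\Lambda|\le|J|\le d-1$. Now $y\in\operatorname{span}\Phi_\Lambda$, and $\langle\Phi z_k,e_d\rangle=z_k[j]\langle\varphi_j,e_d\rangle\ne0$. Thus (6) holds at this point.

There are countably many choices of the word, $j$ and $J$. Discarding all the corresponding exceptional sets and using (5) proves the theorem. ∎

**Corollary 1.** *For almost every $(\Phi,x^*)$ satisfying Assumption U, and all but countably many small $\varepsilon$, exactly one of the following holds.*

*(a) No index is abandoned, and $x_\infty=x^*$.*

*(b) Some index is abandoned, and $x_\infty-x^*$ has more than $d$ nonzero entries. The atoms picked infinitely often form a basis of $\mathbb R^d$. The certificate $q$ is a vertex of $Q$ and a strict local maximizer of the norm on $Q$, and*

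$$\theta_+\le\frac{4+o(1)}{D_1^2}\,\|\Phi\|_{\rm op}^2\,\frac{\varepsilon^2}{d}. \tag{7}$$

*In both cases, if FW picks one index outside $\Lambda$, then it picks such indices with frequency of order $\varepsilon$.*

*Proof.* We may assume that $\Phi$ is generic. By Theorem 1, $|I|=|T(q)|\le d$, so $\Phi_I$ is injective. If no index is abandoned, $x_\infty$ and $x^*$ are both supported in $I$ and must coincide.

Otherwise Theorem 3 gives $x_\infty\ne x^*$ and $|T(q)|=d$. Every nonzero vector of $\ker\Phi$ has more than $d$ nonzero entries. Since $T(q)$ is a basis and the inequalities in (2) are strict, every $q'\in Q$ satisfies

$$\langle q,q'-q\rangle=\sum_{a\in T(q)\setminus S}c_a(\langle q',a\rangle-1)\le-c\|q'-q\|.$$

So the vertex $q$ is a strict local maximizer. Moreover $d\le\|\Phi^tq\|^2\le\|\Phi\|_{\rm op}^2\|q\|^2$, and Theorem 2 gives (7).

Finally, if $T(q)=S$, then $|I|=m<d$. No index is abandoned, so no index outside $\Lambda$ is ever picked. If $T(q)\ne S$, the frequency follows from Theorem 1. ∎

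*Remark 4.* In [1], the rate is deduced from recovery. Corollary 1 gives an implication in the other direction: a rate faster than (7) forces exact recovery.

## IV. Examples

**The wrong atom changes sign.** Take $\varphi_1=e_1$, $\varphi_2=e_2$, $\varphi_3=(2,2,1)/3$ and $y=(e_1+e_2)/2$. This dictionary is generic, and

$$Q=\{(1,1,s):-7\le s\le-1\}.$$

The minimal-norm certificate has $s=-1$ and activates $+\varphi_3$, which is also the first pick of FW. The only stationary certificate has $s=-7$ and activates $-\varphi_3$. For small $\varepsilon$, FW therefore ends on $\{\varphi_1,\varphi_2,-\varphi_3\}$. As $D_1^2=1/2$ and $\|q\|^2=51$, its exponent is $(8/51+o(1))\varepsilon^2$. The dictionary is invertible, so $x_\infty=x^*$ despite infinitely many wrong picks.

**One wrong pick forces a full basis.** Let $d\ge4$. Take the canonical basis together with one more atom $\psi$, where

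$$\psi=\tfrac17(4,4,-4,1,0,\dots,0),\qquad y=\tfrac1{11}(5e_1+5e_2+e_3).$$

Here $Q=\{(1,1,1)\}\times[-1,1]^{d-3}$. The certificate $q_S=e_1+e_2+e_3$ is strict, so the Lasso with a small penalty has exactly the right support.

However, $\langle y,\psi\rangle=36/77>5/11$, so FW picks $\psi$ first. Also $|\langle q,\psi\rangle|\le5/7$ on $Q$, so $\psi$ is abandoned by Theorem 1. These strict inequalities persist under small perturbations.

Case (b) therefore holds for almost every nearby pair $(\Phi,x^*)$ and all but countably many small $\varepsilon$. The algorithm misses $x^*$ and keeps picking all $d$ perturbed basis vectors, including those nearly orthogonal to both $y$ and $\psi$. Its rate is governed by $\|q\|^2\approx d$, although $\|q_S\|^2\approx3$.

## V. Conclusion

Just above the critical radius, the long-run behaviour of FW is described by one stationary certificate. It gives the terminal atoms and the order of the exponential rate. For generic data, recovery can fail only when this certificate is a vertex of $Q$ that locally maximizes the norm.

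Our threshold on $\varepsilon$ comes from compactness and is not explicit. We also leave open which stationary certificate is selected when there are several, and the exact constant in the rate when $m\ge3$.

## Appendix A. Proof of Theorem 1

Define

$$K=\{R:\langle R,a-y\rangle\le0\ \text{ for all }a\in\mathcal A\},\qquad L=\operatorname{span}\{a-y:a\in S\}.$$

For $R\in K$ we have $\langle R,y\rangle=\|\Phi^tR\|_\infty$, so $K$ is the cone generated by $Q$. Since $\sum_{a\in S}\xi_a(a-y)=0$, we have $K\subset L^\perp$. Let $P$ and $\Pi$ be the projections onto $L^\perp$ and $K$, and put $\Delta_k=\operatorname{dist}(R_k,K)$.

By Hoffman's theorem [19], the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. Thus

$$c\,\Delta_k\le b_k\le2\Delta_k. \tag{8}$$

We assume $\varepsilon\le1/2$, and use $\lambda_k\asymp\|R_k\|$ freely. The proof needs three lemmas.

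**Lemma 1.** *For small $\varepsilon$, the residual never vanishes. For all large $k$,*

$$\Delta_k\le C\varepsilon\|R_k\|,\qquad t_k\asymp\varepsilon\|R_k\|. \tag{9}$$

*Proof.* Let $z=\Pi R_k$. Then $\langle z,w_k\rangle\le\varepsilon\langle z,y\rangle\le\varepsilon\|R_k\|$. By (3),

$$\begin{aligned}\Delta_{k+1}^2-\Delta_k^2&\le-t_k\big(g_k-p_k-2\langle z,w_k\rangle\big)\\&\le-\frac{(g_k+p_k)(g_k-p_k-2\varepsilon\|R_k\|)}{\|w_k\|^2}\\&\le-\tfrac18g_k^2+C(p_k+\varepsilon\|R_k\|)^2.\end{aligned}$$

By (4) and (8), there is a constant $\kappa\in(0,1)$ such that

$$\Delta_{k+1}\le(1-\kappa)\Delta_k+\eta_k\|R_k\|,\qquad\eta_k=C(\|r_k\|+\varepsilon). \tag{10}$$

Next let $\nu_k=\|\Pi R_k\|=\max\{\langle u,R_k\rangle:u\in K,\ \|u\|\le1\}$. Every such $u$ has $\langle u,w_k\rangle\le\varepsilon$. Equations (3) and (4) give $t_k\le C\|R_k\|$, so

$$\nu_{k+1}\ge\nu_k-C\varepsilon\|R_k\|,\qquad\|R_k\|\le\nu_k+\Delta_k. \tag{11}$$

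The standard FW bound [20] reads $\|r_k\|^2\le16\beta^2/(k+2)$. Hence there is $k_0$, independent of small $\varepsilon$, with $\eta_k\le\kappa/8$ for $k\ge k_0$.

Up to time $k_0$ the vectors $R_k$ are uniformly bounded, since $\|R_{k+1}\|\le C\|R_k\|$. Also $\nu_0\ge\langle q^\circ,R_0\rangle/\|q^\circ\|\ge1/(2\|q^\circ\|)$. For small $\varepsilon$, (11) gives $\nu_k\ge\nu_0/2$ up to time $k_0$. The ratio $\chi_k=\Delta_k/\nu_k$ therefore satisfies $\chi_{k_0}\le M$, for some $M\ge1$ independent of $\varepsilon$.

Suppose that $k\ge k_0$ and $\chi_k\le M$. For small $\varepsilon$, (11) gives $\nu_{k+1}\ge(1-\kappa/8)\nu_k>0$. Then (10) gives

$$\chi_{k+1}\le(1-\kappa/2)\chi_k+2\eta_k\le M.$$

By induction the residual never vanishes, and $\limsup_k\chi_k\le C\varepsilon$. This proves the first part of (9). The second follows from (3), (4), (8) and $r_k\to0$. ∎

From now on, all iterations considered are late enough for (9) to hold.

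**Lemma 2.** *For $k<l$, put $\delta=\varepsilon\big(A_l-A_k+\max_{k\le i\le l}\|R_i\|\big)$. Then*

$$\sum_{k\le i<l,\ a_i\notin S}t_i\le C\delta,\qquad\|R_l-R_k\|\le C\delta.$$

*Proof.* Let $W_i=P\big(R_i+\varepsilon(A_i-A_k)y\big)$. By (3) and (9),

$$W_{i+1}=W_i-t_iP(a_i-y),\qquad\|W_i-R_i\|\le C\delta,\qquad t_i\le C\delta.$$

In particular, $W_i$ does not move when $a_i\in S$.

For $s>0$, let $z=\Pi R_k+sq^\circ\in L^\perp$. If $a_i\notin S$, then $b_i\ge0$ and Assumption U give $\langle W_i-z,a_i-y\rangle\ge s\alpha-C\delta$. Hence, for a constant $C_1$,

$$\|W_{i+1}-z\|^2\le\|W_i-z\|^2-t_i(2s\alpha-C_1\delta).$$

Choose $s=C_1\delta/\alpha$. The potential $\|W_i-z\|^2$ starts at $O(\delta^2)$ and drops by at least $C_1\delta t_i$ at each pick outside $S$. This proves the first bound. It also gives $\|W_l-W_k\|\le C\delta$, and the second bound follows. ∎

Fix a small constant $\tau_0>0$. We split time into consecutive **epochs** $[k,l]$, where $l$ is the first index with $\varepsilon(A_l-A_k)\ge\tau_0\|R_k\|$. For $k\le i\le l$, Lemma 2 and (9) give

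$$\|R_i-R_k\|\le C\Big(\tau_0\|R_k\|+\varepsilon\max_{k\le h\le i}\|R_h\|\Big).$$

For small $\tau_0$ and $\varepsilon$, this implies $\|R_i-R_k\|\le\|R_k\|/2$. Then $t_i\ge c\varepsilon\|R_k\|$ throughout the epoch, so the epoch is finite.

Call an epoch **$\eta$-far** if it contains an index $i$ with $\operatorname{dist}(q_i,\Sigma)\ge\eta$.

**Lemma 3.** *For every $\eta>0$ there are $\zeta,\varepsilon_0>0$ such that, if $\varepsilon<\varepsilon_0$, every $\eta$-far epoch $[k,l]$ satisfies $\|q_l\|^2\ge\|q_k\|^2+\zeta$.*

*Proof.* Otherwise there is a sequence of $\eta$-far epochs with $\varepsilon\to0$ and $\limsup(\|q_l\|^2-\|q_k\|^2)\le0$. In each of them define, for $a\notin S$,

$$\tau(i)=\frac{\varepsilon(A_i-A_k)}{\|R_k\|},\qquad M_a(\tau(i))=\frac1{\|R_k\|}\sum_{k\le h<i,\ a_h=a}t_h,$$

and interpolate linearly. The mesh is $O(\varepsilon^2)$. By Lemma 2, $|M_a(\tau)-M_a(\tau')|\le C(|\tau-\tau'|+\varepsilon)$. Along a subsequence, the $M_a$ therefore converge uniformly on $[0,\tau_0]$ to nondecreasing Lipschitz functions, which we still denote by $M_a$.

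After a further extraction, (3) and (9) show that $R_i/\|R_k\|$ converges uniformly to a path

$$R(\tau)=R(0)-\tau Py-\sum_{a\notin S}M_a(\tau)P(a-y)\ \in K,$$

with $\frac12\le\|R(\tau)\|\le\frac32$. Put $\lambda=\langle R,y\rangle>0$ and $q(\tau)=R/\lambda\in Q$. The $q_i$ converge uniformly to this last path.

If $a\notin T(q(\tau))$, then $\langle R(\tau),a-y\rangle<0$. Since $b_i\ge0$, the atom $a$ is not picked near time $\tau$ in the approximating epochs. So $M_a$ is constant near $\tau$. It follows that, for almost every $\tau$,

$$R'=-y-v,\qquad v\in L+\operatorname{cone}\{a-y:a\in T(q(\tau))\}. \tag{12}$$

For $a\in T(q(\tau))$, the nonpositive function $\langle R(\cdot),a-y\rangle$ vanishes at $\tau$, so its derivative vanishes there too. As $S\subset T(q(\tau))$, both $R$ and $R'$ are orthogonal to $v$. Hence

$$\langle R,R'\rangle=-\lambda,\qquad\lambda'=\langle R',y\rangle=-\|R'\|^2.$$

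By the Cauchy–Schwarz inequality,

$$\frac{d}{d\tau}\|q(\tau)\|^2=\frac2{\lambda^3}\Big(\|R\|^2\|R'\|^2-\langle R,R'\rangle^2\Big)\ge0.$$

Our choice of epochs gives $\|q(\tau_0)\|\le\|q(0)\|$, so equality holds almost everywhere. Then $R'$ is parallel to $R$, and $R'=-q(\tau)/\|q(\tau)\|^2$. By (12), $q(\tau)$ satisfies (2).

Thus $q(\tau)\in\Sigma$ almost everywhere, and by continuity everywhere. This contradicts the epochs being $\eta$-far. ∎

*Proof of Theorem 1.* The run is infinite by Lemma 1.

**Item 1.** Take $\eta$ so small that the closed $\eta$-balls around the points of $\Sigma$ are disjoint, and let $\zeta$ be given by Lemma 3. Choose $\eta'<\eta$ such that $\|\cdot\|^2$ varies by at most $\zeta/2$ on each $\eta'$-ball around a point of $\Sigma$. Take $\varepsilon$ small enough for Lemma 3 to apply to both radii.

Consider a block of consecutive epochs, none of which is $\eta$-far. By (9), $\|q_{i+1}-q_i\|=O(\varepsilon)$, so for small $\varepsilon$ the block stays in a single $\eta$-ball. Its $\eta'$-far epochs increase $\|q_i\|^2$. If it has other epochs, the start of the first one and the end of the last one lie in the same $\eta'$-ball. The whole block therefore decreases $\|q_i\|^2$ by at most $\zeta/2$.

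Each $\eta$-far epoch increases $\|q_i\|^2$ by at least $\zeta$, and $\|q_i\|$ is bounded. There are thus finitely many $\eta$-far epochs. After the last one, $q_i$ stays within $\eta$ of a single $q\in\Sigma$. Since $\eta$ was arbitrary, item 1 follows.

**Item 2.** Take $\eta$ smaller than all the numbers $1-\langle q,a\rangle$ with $q\in\Sigma$ and $a\notin T(q)$. Since $\langle q_k,a_k\rangle=1$, eventually $a_k\in T(q)$. Put $N_k=\langle q,R_k\rangle$. For large $k$, (3) and item 1 give

$$N_{k+1}=N_k-\varepsilon t_k,\qquad N_k=(1+o(1))\lambda_k\|q\|^2\asymp\|R_k\|. \tag{13}$$

Split time into stretches $[k,l]$, where $l$ is the first index with $N_l\le N_k/2$. On such a stretch $t_i\asymp\varepsilon N_k$ and $\sum_it_i\asymp N_k/\varepsilon$. Its length is therefore of order $\varepsilon^{-2}$. By Lemma 2, the picks outside $S$ have total weight $O(N_k)$, so there are $O(\varepsilon^{-1})$ of them. This proves item 2.

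**Item 3.** Since $R_k\to0$, for large $k$ we have

$$R_k=\sum_{i\ge k}t_i\big(a_i-(1-\varepsilon)y\big)\in\operatorname{span}T(q),\qquad\sum_{i\ge k}t_i=N_k/\varepsilon.$$

Take coordinates in the independent family $T(q)$, and use item 1 and (13). With $\xi_a=0$ outside $S$, we obtain

$$\sum_{i\ge k,\ a_i=a}t_i=N_k\Big(\frac{1-\varepsilon}{\varepsilon}\,\xi_a+\frac{c_a}{\|q\|^2}+o(1)\Big).$$

For small $\varepsilon$ this is positive for every $a\in T(q)$, because $c_a>0$ outside $S$. Each such atom is therefore picked infinitely often.

For $a\in T(q)\setminus S$, subtract the identities at the two ends of a stretch. The weight given to $a$ during the stretch is of order $N_k$, which requires at least $c/\varepsilon$ picks. This proves item 3. ∎

## Appendix B. Proof of Theorem 2

We keep the notation of Appendix A and define

$$h_k=\frac{\varepsilon N_k}{\|q\|^2},\qquad\rho_k=\frac{t_k}{h_k},\qquad u_k=\frac{R_k-PR_k}{h_k},\qquad v_k=a_k-y.$$

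By (9) and (13), $h_k=(1+o(1))\varepsilon\lambda_k$, $\rho_k\asymp1$ and $\|u_k\|\le C$. Moreover,

$$\frac{h_{k+1}}{h_k}=1-\frac{\varepsilon^2\rho_k}{\|q\|^2}. \tag{14}$$

As $A_k$ converges, $\log\|r_k\|-\log h_k$ is bounded in $k$. It thus suffices to estimate the average of $\rho_k$.

Suppose that $a_k\in S$, so that $v_k\in L$. Equations (3) and (14) give

$$u_{k+1}=u_k-\rho_kv_k+O(\varepsilon),\qquad\langle u_k,v_k\rangle=b_k/h_k\ge0. \tag{15}$$

By (4), $p_k/h_{k+1}\to0$ as $k\to\infty$. Together with (8) and (9), this gives

$$\langle u_{k+1},v_k\rangle=-\frac{p_k+\varepsilon(\lambda_{k+1}-b_{k+1})}{h_{k+1}}=-1+o(1). \tag{16}$$

Combining (15) and (16), we obtain

$$\rho_k\|v_k\|^2\ge1+o(1),\qquad\|u_{k+1}\|^2-\|u_k\|^2=2\rho_k-\rho_k^2\|v_k\|^2+o(1). \tag{17}$$

Let $\mathbb E$ denote the average over the iterations from a fixed late time up to $k$, and put $\bar\rho=\mathbb E[\rho]$. All the quantities averaged below are bounded. By Theorem 1, the picks outside $S$ contribute only $O(\varepsilon)$ to their averages.

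Telescoping (15) gives $\mathbb E[\rho v]=o(1)$. Since $S$ is independent, it follows that

$$\mathbb E[\rho_i\mathbf 1_{a_i=a}]=\bar\rho\,\xi_a+o(1)\qquad(a\in S).$$

Consequently $\mathbb E[\rho\|v\|^j]=\bar\rho D_j+o(1)$ for $j=1,2$. The first part of (17) now gives $\bar\rho D_2\ge1+o(1)$. Telescoping the second part and applying Cauchy–Schwarz gives

$$(\bar\rho D_1)^2\le\mathbb E[\rho^2\|v\|^2]+o(1)=2\bar\rho+o(1). \tag{18}$$

Therefore

$$\frac1{D_2}+o(1)\le\bar\rho\le\frac2{D_1^2}+o(1).$$

By (14), $-\frac1k\log\|r_k\|^2=(2\bar\rho+o(1))\,\varepsilon^2/\|q\|^2$. This proves both bounds.

Finally let $m=2$. Then $L$ is a line, and the two vectors $a-y$ with $a\in S$ point in opposite directions. Call their lengths $\ell$ and $\ell'$. After a pick in $S$, (16) gives $u_{k+1}=-v_k/\|v_k\|^2+o(1)$, and (15) prevents the same atom from being picked next. So whenever $a_{k-1}$ and $a_k$ both belong to $S$,

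$$\rho_k\|v_k\|=\frac1\ell+\frac1{\ell'}+o(1).$$

This covers all but a fraction $O(\varepsilon)$ of the iterations. Hence (18) is an equality up to $o(1)$, and $\bar\rho=2/D_1^2+o(1)$. ∎

## References

[1] F. Cherfaoui, V. Emiya, L. Ralaivola, S. Anthoine. Recovery and convergence rate of the Frank-Wolfe algorithm for the m-Exact-Sparse problem. arXiv:1905.10443, 2019.

[2] M. Frank, P. Wolfe. An algorithm for quadratic programming. *Naval Res. Logist. Quart.* 3, 1956.

[3] J. A. Tropp. Greed is good: algorithmic results for sparse approximation. *IEEE Trans. Inf. Theory* 50, 2004.

[4] R. Gribonval, P. Vandergheynst. On the exponential convergence of matching pursuits in quasi-incoherent dictionaries. *IEEE Trans. Inf. Theory* 52, 2006.

[5] J. Guélat, P. Marcotte. Some comments on Wolfe's "away step". *Math. Program.* 35, 1986.

[6] A. Beck, M. Teboulle. A conditional gradient method with linear rate of convergence for solving convex linear systems. *Math. Methods Oper. Res.* 59, 2004.

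[7] S. Pokutta. Frank-Wolfe beyond 1/t convergence. arXiv:2604.28006, 2026.

[8] Y. Sun, F. Bach. Safe screening for the generalized conditional gradient method. arXiv:2002.09718, 2020.

[9] I. M. Bomze, F. Rinaldi, D. Zeffiro. Active set complexity of the away-step Frank–Wolfe algorithm. *SIAM J. Optim.* 30, 2020.

[10] J.-J. Fuchs. On sparse representations in arbitrary redundant bases. *IEEE Trans. Inf. Theory* 50, 2004.

[11] V. Duval, G. Peyré. Sparse spikes deconvolution on thin grids. arXiv:1503.08577, 2015.

[12] G. Davis, S. Mallat, M. Avellaneda. Adaptive greedy approximations. *Constr. Approx.* 13, 1997.

[13] D. Li, T. Terlaky. The duality between the perceptron algorithm and the von Neumann algorithm. In *Modeling and Optimization: Theory and Applications*, Springer, 2013.

[14] A. B. J. Novikoff. On convergence proofs on perceptrons. *Proc. Symp. Math. Theory of Automata*, 1962.

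[15] M. Benaïm. Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*, 1999.

[16] L. Bungert, M. Burger. Asymptotic profiles of nonlinear homogeneous evolution equations of gradient flow type. *J. Evol. Equ.* 20, 2020.

[17] H. Zhang, W. Yin, L. Cheng. Necessary and sufficient conditions of solution uniqueness in 1-norm minimization. *J. Optim. Theory Appl.* 164, 2015.

[18] B. Efron, T. Hastie, I. Johnstone, R. Tibshirani. Least angle regression. *Ann. Statist.* 32, 2004.

[19] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* 49, 1952.

[20] M. Jaggi. Revisiting Frank-Wolfe: projection-free sparse convex optimization. *Proc. ICML*, 2013.
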